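# Optimal Acceleration Exponents for W-Mappings, Products, and Averages of Proximal Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Let proximal mappings, for instance metric projections, be merged into one mapping $M$ by compositions and convex combinations. Infinite families are allowed if they have a common fixed point and the weights satisfy a uniform bound. From the weights we compute an angle $\theta<\pi/2$ and put $\nu=2-2\theta/\pi$. We construct a hybrid steepest descent algorithm that converges strongly to the solution of a strongly monotone Lipschitzian variational inequality over the fixed point set of $M$, assumed nonempty. Its residual after $n$ evaluations of $M$ is $O((\log n/n)^{\nu})$. In infinite dimensions, no deterministic method that sees the family only through $M$ has a larger exponent. The exponent is $2$ for averages, $1+2/m$ for products of $m\ge2$ mappings, and $3/2$ for the infinite W-mapping with weights $1/2$.

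## 1. Introduction

Throughout, $H$ is a real Hilbert space and $A:H\to H$ is $\ell$-Lipschitzian and $\eta$-strongly monotone. For a nonempty closed convex set $\Omega$, there is exactly one $x^*\in\Omega$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega.\tag{1}$$

We are interested in the case where $\Omega$ is described by mappings $T_1,T_2,\dots$ from one of the following classes.

(i) $T:H\to H$ is *nonexpansive* if it is $1$-Lipschitzian.

(ii) $T$ is *proximal* if $T=(I+\partial f)^{-1}$ for a proper lower semicontinuous convex function $f$.

Proximal mappings are nonexpansive. They include all metric projections and the resolvents of equilibrium problems with $F(x,y)=g(y)-g(x)$, where $g$ is convex and lower semicontinuous. By Moreau's characterization [1], they also include $I-\frac{1-\kappa}{2}(I-S)$ whenever $S:H\to H$ is both a $\kappa$-strict pseudo-contraction and a gradient.

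Yamada's hybrid steepest descent method [2] solves (1) over the fixed point set of one mapping, so an infinite family is usually merged first. Shimoji and Takahashi [3] used the W-mapping $W_m=U_1$, where

$$U_{m+1}=I,\qquad U_k=t_kT_kU_{k+1}+(1-t_k)I\quad(k=m,\dots,1).\tag{2}$$

He and Sun [4] replaced it by the average

$$L_m=\frac{\omega_1T_1+\dots+\omega_mT_m}{\omega_1+\dots+\omega_m}.\tag{3}$$

Duan [5] combined $L_m$ with an equilibrium problem and proved strong convergence. In a numerical example of [5], the average was slightly faster than the W-mapping. This suggests a question that does not depend on a particular iteration: *how fast can the best algorithm based on a given merged mapping be, and how much is lost by composing?*

For general nonexpansive families, nothing is lost in the order of the residual. Halpern's iteration gives $\|x_n-Mx_n\|=O(1/n)$ for every nonexpansive $M$ with a fixed point [6]. This order is optimal already for one mapping [7], even when derivatives are available [8].

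For proximal families, $I-L_m$ is the gradient of a smooth convex function, and the exponent $2$ follows from Nesterov's acceleration [9]. Compositions are in general not gradients. Baillon, Combettes, and Cominetti [10] showed that the cycles of three or more projections have no variational characterization. Recent work on anchored methods gives convergence for string averages [11], rates under error bounds [12], and weight-dependent rates for W-mappings [13]. Without error bounds, we know of no earlier method that uses only values of a W-mapping or product of three or more nonlinear projections and has a residual exponent above $1$.

More is known in the linear case. The numerical range of a product of orthogonal projections has a corner at $1$, and this yields estimates for the unaccelerated iteration [14–17]. Acceleration adapted to a spectral region is classical [18]. It has been applied to nonlinear games locally, by linearization [19]. Such spectral arguments do not apply to projections onto general convex sets.

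In this paper, we determine the optimal exponent for proximal families. The result covers every finite combination of compositions and averages, and a class of infinite ones that contains the limits of (2) and (3). Theorem 8 gives a strongly convergent algorithm with exponent $\nu\in(1,2]$, so all these mappings can be accelerated beyond $1/n$. Theorem 10 shows that $\nu$ is optimal. In particular, $\nu<2$ for every W-mapping of at least three mappings, whereas $\nu=2$ for averages.

The lower bound concerns deterministic methods that use the merged mapping as a unit and do not inspect its intermediate values. The two bounds agree in the exponent; we do not determine the factors of order $n^{o(1)}$.

Our proofs borrow three tools. The first is the multiplier inequality of Zames and Falb [20], with exponential weights as in [21]. The second is Szegő's Markov inequality at a corner [22]. The third is the resisting oracle technique; see [7, 23]. The new point is that one multiplier of fractional order can be applied to all the $T_k$ at once, and that it recovers the full linear exponent for nonlinear mappings.

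## 2. Preliminaries

We first describe the ways of merging a family.

**Definition 1.** A *scheme* consists of an index set $J$, which is either $\{1,\dots,m\}$ with $m\ge2$ or $\mathbb N$, and nonnegative numbers $b_k,t_{kj}$ $(k,j\in J)$ such that:

(S1) $\sum_kb_k\le1$, $\sum_jt_{kj}\le1$, and $t_{kj}=0$ for $j\le k$;

(S2) the numbers defined by $\omega_j=b_j+\sum_{k<j}\omega_kt_{kj}$ are positive;

(S3) if $J=\mathbb N$, then $\bar t=\sup_k\sum_jt_{kj}<1$.

Let $T_k=(I+\partial f_k)^{-1}$ for $k\in J$. Given $m\in J$ and $x\in H$, compute $y_m,\dots,y_1$ and $M_mx$ by

$$y_k=T_k\Big(x-\sum_{k<j\le m}t_{kj}(x-y_j)\Big),\qquad M_mx=x-\sum_{k\le m}b_k(x-y_k).\tag{4}$$

Each $M_m$ is nonexpansive. The *merged mapping* $M$ is $M_{\max J}$ if $J$ is finite, and the pointwise limit of $M_m$ otherwise (see Lemma 4). We write $B_m=I-M_m$ and $B=I-M$.

Any finite expression built from compositions and convex combinations has the form (4), with one index for each evaluation. Condition (S2) only removes evaluations that do not affect the result. Note that $\omega_1=b_1$ and $b_k\le\omega_k$.

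Put $e_k=x-y_k$ and $a_k=e_k-\sum_{k<j\le m}t_{kj}e_j$. From (4) and (S2),

$$a_k\in\partial f_k(y_k),\qquad B_mx=\sum_{k\le m}b_ke_k=\sum_{k\le m}\omega_ka_k.\tag{5}$$

For a finitely supported complex vector $\xi=(\xi_k)_{k\in J}$, set $b\cdot\xi=\sum b_k\xi_k$ and

$$\|\xi\|_\omega^2=\sum_k\omega_k|\xi_k|^2,\qquad(\Gamma\xi)_k=\sum_jt_{kj}\xi_j,\qquad Q(\xi)=\sum_k\omega_k(\xi-\Gamma\xi)_k\,\overline{\xi_k}.\tag{6}$$

**Lemma 2.** *We have $\|\Gamma\xi\|_\omega\le\|\xi\|_\omega$ and $|b\cdot\xi|\le\|\xi\|_\omega$. Moreover, there is $\gamma\in(0,1]$ such that $\operatorname{Re}Q(\xi)\ge\gamma\|\xi\|_\omega^2$ for all $\xi$.*

*Proof.* Let $\bar t\le1$ be the supremum of the row sums of $\Gamma$. By the Cauchy–Schwarz inequality and (S2),

$$\|\Gamma\xi\|_\omega^2\le\bar t\sum_{k,j}\omega_kt_{kj}|\xi_j|^2\le\bar t\,\|\xi\|_\omega^2,\qquad|b\cdot\xi|^2\le\sum_kb_k|\xi_k|^2\le\|\xi\|_\omega^2.$$

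If $J=\mathbb N$, take $\gamma=1-\sqrt{\bar t}$. If $J$ is finite, then $\operatorname{Re}Q(\xi)\le0$ forces $\Gamma\xi=\xi$, and hence $\xi=0$ because $\Gamma$ is nilpotent. Compactness of the unit sphere gives $\gamma$. □

We fix such a $\gamma$. By expanding in an orthonormal basis, we may also apply Lemma 2 to vectors with entries in $H$.

**Definition 3.** The *angle* and the *exponent* of the scheme are

$$\theta=\sup\{|\arg Q(\xi)|:\ \xi\ne0,\ b\cdot\xi=0\},\qquad\nu=2-\frac{2\theta}{\pi}.\tag{7}$$

Since $|Q(\xi)|\le2\|\xi\|_\omega^2$, we have $\cos\theta\ge\gamma/2$. Thus $1<\nu\le2$.

**Lemma 4.** *Suppose that the $T_k$ have a common fixed point $p$. Then $M$ is well defined and nonexpansive, $\operatorname{Fix}(M)=\bigcap_k\operatorname{Fix}(T_k)$, and*

$$\sum_{k\le m}\omega_k\|x-T_kx\|^2\le\frac4\gamma\langle B_mx,x-p\rangle.\tag{8}$$

*The same inequality holds for $B$, with the sum taken over $J$.*

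*Proof.* The point $M_{m-1}x$ is obtained from (4) by replacing $y_m$ with $x$. Let $\Delta_k$ be the norm of the resulting change in $y_k$. Then $\Delta_k\le\sum_jt_{kj}\Delta_j$ for $k<m$, so

$$\|M_mx-M_{m-1}x\|\le\sum_{k\le m}b_k\Delta_k=\sum_{k\le m}\omega_k(\Delta-\Gamma\Delta)_k\le\omega_m\|x-T_mx\|\le2\omega_m\|x-p\|.$$

If $J=\mathbb N$, summing (S2) gives $\sum\omega_k\le1/(1-\bar t)$. Hence $M_mx$ converges.

By monotonicity, $\langle a_k,y_k-p\rangle\ge0$. Therefore (5) and Lemma 2 give

$$\langle B_mx,x-p\rangle\ge\sum_{k\le m}\omega_k\langle a_k,e_k\rangle\ge\gamma\|e\|_\omega^2.$$

Also $\|x-T_kx\|\le\|e_k\|+\|(\Gamma e)_k\|$. This proves (8), and we may let $m\to\infty$. Consequently $\operatorname{Fix}(M)\subset\bigcap_k\operatorname{Fix}(T_k)$. The reverse inclusion is clear from (4). □

**Lemma 5** (see [24]). *Let $T:H\to H$ be nonexpansive and let $\lambda>0$.*

(i) *The resolvent $R_\lambda=(I+\lambda(I-T))^{-1}$ is defined on $H$ and is nonexpansive. For $p\in\operatorname{Fix}(T)$,*

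$$\|R_\lambda u-p\|^2+\|u-R_\lambda u\|^2\le\|u-p\|^2.\tag{9}$$

(ii) *If $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $Tz=z$.*

Next, fix $q\in(0,1)$ and $N\ge0$. For sequences $\mathbf u=(u_0,\dots,u_N)$ in $H$, put

$$[\mathbf u,\mathbf v]=\sum_{n=0}^Nq^{-n}\langle u_n,v_n\rangle,\qquad\|\mathbf u\|_q^2=[\mathbf u,\mathbf u],\qquad Z\mathbf u=(0,qu_0,\dots,qu_{N-1}).$$

The operator $Z$ is nilpotent and has norm at most $\sqrt q$. Let $\phi$ be analytic in the unit disc with real Taylor coefficients. For real scalar sequences, write $\hat{\mathbf u}(\zeta)=\sum_nq^{-n}u_n\zeta^n$. Parseval's identity gives

$$[\phi(Z)\mathbf u,\mathbf v]=\operatorname*{mean}_{|\zeta|=\sqrt q}\operatorname{Re}\Big(\phi(\zeta)\,\hat{\mathbf u}(\zeta)\,\overline{\hat{\mathbf v}(\zeta)}\Big).\tag{10}$$

The last two lemmas are known. We include proofs of the forms we need.

**Lemma 6** (see [20, 21]). *Let $\Pi(\zeta)=1-\sum_{j\ge0}\rho_j\zeta^j$, where $\rho_j\ge0$ and $\sum\rho_j\le1$. Let $f$ be proper and convex, $a^*\in\partial f(y^*)$, and $a^n\in\partial f(y^n)$ for $0\le n\le N$. Then $\mathbf y=(y^n-y^*)_n$ and $\mathbf a=(a^n-a^*)_n$ satisfy $[\Pi(Z)\mathbf y,\mathbf a]\ge0$.*

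*Proof.* After a translation and the subtraction of an affine function, we may assume that $y^*=a^*=0$ and $f\ge f(0)=0$. The subgradient inequality and convexity give

$$\Big\langle a^n,\ y^n-\sum_{j\le n}\rho_jq^jy^{n-j}\Big\rangle\ge f(y^n)-\sum_{j\le n}\rho_jq^jf(y^{n-j}).$$

Multiply by $q^{-n}$ and sum over $n$. The right side becomes $\sum_nq^{-n}f(y^n)\big(1-\sum_{j\le N-n}\rho_j\big)$, which is nonnegative. □

**Lemma 7** (see [22]). *Let $\Sigma=\{re^{\mathrm i\varphi}:0\le r\le r_0,\ |\varphi|\le\theta'\}$, where $r_0>0$ and $0\le\theta'<\pi/2$. Put $\nu'=2-2\theta'/\pi$. Every polynomial $P$ of degree at most $D$, with $D\ge1$, satisfies*

$$|P'(0)|\le\frac8{r_0}(2D)^{\nu'}\max_\Sigma|P|.\tag{11}$$

*Proof.* Put $\Psi(\zeta)=-r_0(1-\zeta)^{\nu'}/(4\zeta)$. For $0\le\varphi\le2\pi$,

$$\Psi(e^{\mathrm i\varphi})=\frac{r_0}4\Big(2\sin\frac\varphi2\Big)^{\nu'}e^{\mathrm i(\varphi-\pi)(\nu'/2-1)}\in\Sigma.$$

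Let $|\lambda|=\frac{r_0}4(2D)^{-\nu'}$ and $\lambda\notin\Sigma$. Since $\Sigma$ is convex, $\zeta(\Psi(\zeta)-\lambda)$ winds once around $0$ along the unit circle. Hence $\Psi(\zeta)=\lambda$ for some $\zeta$ with $0<|\zeta|<1$. From $|\lambda|\ge\frac{r_0}4(1-|\zeta|)^{\nu'}$ we get $|\zeta|^D\ge(1-\frac1{2D})^D\ge\frac12$.

The maximum principle, applied to $\zeta^DP(\Psi(\zeta))$, now gives $|P(\lambda)|\le2\max_\Sigma|P|$. This bound is trivial for $\lambda\in\Sigma$, so Cauchy's estimate proves (11). □

## 3. Main Result

Fix a scheme, and put $\beta=\nu-1\in(0,1]$ and $\varepsilon=(\gamma^2b_1/72)^2$. The coefficients $h_j$ of our algorithm are defined by

$$K(\zeta)=\frac\gamma4\Big((1-\zeta)^{-1}+(1-\zeta)^{-\beta/2}-2\Big)\Big(1+\varepsilon(1-\zeta)^{-\beta}\Big)=\sum_{j\ge1}h_j\zeta^j.\tag{12}$$

They are nonnegative. Directly from (12),

$$\frac{\gamma\varepsilon}8(1-r)^{-\nu}\le K(r)\le(1-r)^{-\nu},\qquad\tfrac12\le r<1.\tag{13}$$

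Choose $0<\alpha<2\eta/\ell^2$. Then $I-\alpha A$ is a contraction with coefficient $\varrho=(1-2\alpha\eta+\alpha^2\ell^2)^{1/2}$. The letter $C$ denotes constants that depend only on the scheme and on $\gamma$.

**Theorem 8.** *Let $M$ be the merged mapping of proximal mappings $T_k$ under a scheme with exponent $\nu$. Assume that the $T_k$ have a common fixed point, or that $J$ is finite and $M$ has a fixed point. Let $x^*$ solve (1) for $\Omega=\operatorname{Fix}(M)$. Given $x_0\in H$, perform the following stage for $s=1,2,\dots$, with $q_s=1-2^{-s}$ and $N_s=7s2^s$:*

$$\begin{aligned}
u_s&=x_{s-1}-\alpha Ax_{s-1},\\
v_n&=u_s-\sum_{j=1}^nh_jq_s^{\,j}\,(v_{n-j}-Mv_{n-j})\qquad(n=0,\dots,N_s),\\
x_s&=v_{N_s}.
\end{aligned}\tag{14}$$

*Then $\{x_s\}$ converges strongly to $x^*$.*

*Put $R=\max\{\|x_0-x^*\|,\ \alpha\|Ax^*\|/(1-\varrho)\}$. If $s$ is the last stage completed within $n\ge14$ evaluations of $M$, then*

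$$\|x_s-Mx_s\|\le CR\Big(\frac{\log n}n\Big)^\nu.\tag{15}$$

*If the $T_k$ have a common fixed point, then also*

$$\sum_{k\in J}\omega_k\|x_s-T_kx_s\|^2\le CR^2\Big(\frac{\log n}n\Big)^\nu.\tag{16}$$

*Proof.* We proceed in five steps. For $|\zeta|<1$, put

$$w=\varepsilon(1-\zeta)^{-\beta},\qquad\Pi(\zeta)=\frac1{1+w}.$$

The function $g(\zeta)=1-(1-\zeta)^\beta$ has nonnegative Taylor coefficients with sum $1$. So does $1-\Pi=\varepsilon/(1+\varepsilon-g)$. Thus Lemma 6 applies to $\Pi$.

*Step 1.* We prove that, for $|\zeta|<1$ and every finitely supported $\xi$,

$$\operatorname{Re}\Big[\Pi(\zeta)\Big(\overline{Q(\xi)}+K(\zeta)\,|b\cdot\xi|^2\Big)\Big]\ge\frac\gamma8|b\cdot\xi|^2.\tag{17}$$

Let $\xi\in\mathbb C^m$ and $d=b\cdot\xi$. Let $\xi'$ be the $\omega$-orthogonal projection of $\xi$ onto the hyperplane $\{b\cdot\xi'=0\}$ of $\mathbb C^m$. Subtracting $d/b_1$ from the first coordinate of $\xi$ gives a point of this hyperplane, so $\|\xi-\xi'\|_\omega\le|d|/\sqrt{b_1}$. Since $\|I-\Gamma\|\le2$ and $\|\xi'\|_\omega\le\|\xi\|_\omega$,

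$$|Q(\xi)-Q(\xi')|\le\frac4{\sqrt{b_1}}\,|d|\,\|\xi\|_\omega.$$

We have $|\arg w|\le\beta\pi/2=\pi/2-\theta$. By (7), this implies $\operatorname{Re}(wQ(\xi'))\ge0$. Lemma 2 and Young's inequality then yield

$$\operatorname{Re}\big((1+w)Q(\xi)\big)\ge\gamma\|\xi\|_\omega^2-\frac{4|w|}{\sqrt{b_1}}|d|\,\|\xi\|_\omega\ge\Big(\frac\gamma2-\frac{8|w|^2}{\gamma b_1}\Big)|d|^2.\tag{18}$$

Because $\operatorname{Re}w\ge0$,

$$\frac1{|1+w|^2}\ge1-\frac{2|w|}{1+|w|}\ge1-\sqrt{|w|},\qquad\frac{|w|^2}{|1+w|^2}\le\min\{1,|w|^2\}\le\sqrt{|w|}.$$

Dividing (18) by $|1+w|^2$, we obtain

$$\operatorname{Re}\big(\Pi\,\overline{Q(\xi)}\big)\ge\Big(\frac\gamma2-\frac9{\gamma b_1}\sqrt{|w|}\Big)|d|^2.\tag{19}$$

On the other hand, $\operatorname{Re}(1-\zeta)^{-1}\ge\frac12$ and $|\arg(1-\zeta)^{-\beta/2}|\le\pi/4$. Therefore

$$\operatorname{Re}(\Pi K)\ge\frac\gamma4\Big(-\frac32+\frac12\sqrt{\frac{|w|}\varepsilon}\Big)=-\frac{3\gamma}8+\frac9{\gamma b_1}\sqrt{|w|}.\tag{20}$$

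Inequalities (19) and (20) prove (17).

*Step 2.* Let $v_0,\dots,v_N,z$ be arbitrary points of $H$, and let $0<q<1$. Put $\mathbf v=(v_n-z)_n$ and $\mathbf d=(Bv_n-Bz)_n$. We prove that

$$\|\mathbf d\|_q\le\frac{16}\gamma\,\|\mathbf v+K(Z)\mathbf d\|_q.\tag{21}$$

It suffices to prove this with $B_m$ in place of $B$, since we may then let $m\to\infty$.

Let $\mathbf y_k$ be the sequence whose $n$th term is the value of $y_k$ at $x=v_n$ minus its value at $x=z$. Define $\mathbf e_k$ and $\mathbf a_k$ in the same way. Then

$$\mathbf v=\mathbf y_k+\mathbf e_k,\qquad\mathbf a_k=\mathbf e_k-\sum_jt_{kj}\mathbf e_j,\qquad\mathbf d=\sum_k\omega_k\mathbf a_k=\sum_kb_k\mathbf e_k.$$

By (5) and Lemma 6, $[\Pi(Z)\mathbf y_k,\mathbf a_k]\ge0$ for each $k$. Hence

$$\big[\Pi(Z)(\mathbf v+K(Z)\mathbf d),\mathbf d\big]\ge\sum_k\omega_k[\Pi(Z)\mathbf e_k,\mathbf a_k]+[(\Pi K)(Z)\mathbf d,\mathbf d].\tag{22}$$

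Expand the right side in an orthonormal basis of $H$. By (10), each coordinate contributes the mean over $|\zeta|=\sqrt q$ of the left side of (17), evaluated at $\xi_k=\hat{\mathbf e}_k(\zeta)$. So the right side of (22) is at least $\frac\gamma8\|\mathbf d\|_q^2$. Since $\|\Pi(Z)\|\le2$, the Cauchy–Schwarz inequality gives (21).

*Step 3.* Put $J_s=(I+K(q_s)B)^{-1}$ and $D_s=\operatorname{dist}(u_s,\Omega)$. We prove that

$$\|x_s-J_su_s\|\le C4^{-s}D_s,\qquad\|Bx_s\|\le C2^{-\nu s}D_s.\tag{23}$$

Apply Step 2 to the points $v_n$ of stage $s$, with $q=q_s$, $N=N_s$, and $z=J_su_s$. We have $u_s-z=K(q)Bz$. Thus (9) and (13) give

$$\|Bz\|\le C2^{-\nu s}D_s.\tag{24}$$

By (14), the $n$th term of $\mathbf r=\mathbf v+K(Z)\mathbf d$ is

$$r_n=u_s-z-\sum_{j=1}^nh_jq^jBz=\Big(\sum_{j>n}h_jq^j\Big)Bz.$$

Since $1-\sqrt q\ge2^{-s-1}$, inequality (13) gives $K(\sqrt q)\le4\cdot2^{\nu s}$. It follows that

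$$\|\mathbf r\|_q\le\sum_nq^{-n/2}\|r_n\|\le\|Bz\|\sum_jh_jq^j\sum_{n<j}q^{-n/2}\le\frac{K(\sqrt q)}{1-\sqrt q}\|Bz\|\le C2^sD_s.$$

Now use (21), the bound $\|K(Z)\|\le K(\sqrt q)$, and $\nu\le2$:

$$\|\mathbf v\|_q\le\|\mathbf r\|_q+K(\sqrt q)\|\mathbf d\|_q\le C2^{3s}D_s.$$

Finally, $q^{N/2}\le e^{-7s/2}\le2^{-5s}$. Hence

$$\|x_s-z\|\le q^{N/2}\|\mathbf v\|_q\le C4^{-s}D_s.$$

This is the first part of (23). The second part follows from it and (24), because $B$ is $2$-Lipschitzian.

*Step 4.* We prove (15) and (16). By (9) and (23),

$$\|x_s-x^*\|\le(1+C4^{-s})\|u_s-x^*\|,\qquad\|u_s-x^*\|\le\varrho\|x_{s-1}-x^*\|+(1-\varrho)R.$$

By induction, $\|x_s-x^*\|$ and $\|u_s-x^*\|$ are at most $R\prod_{j\ge1}(1+C4^{-j})$. So (23) gives $\|Bx_s\|\le CR2^{-\nu s}$.

The first $s$ stages use between $2^s$ and $14s2^s$ evaluations of $M$. If $s$ is the last stage completed within $n$ evaluations, then $2^s\le n<28(s+1)2^s$. Thus $2^{-s}\le28(1+\log_2n)/n$, which proves (15). Inequality (16) follows from (15) and Lemma 4 with $p=x^*$.

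*Step 5.* We prove that $x_s\to x^*$. Put $u^*=x^*-\alpha Ax^*$ and $z_s=J_su^*$. By (1), $x^*$ is the point of $\Omega$ nearest to $u^*$.

The sequence $\{z_s\}$ is bounded by (9), and $Bz_s=(u^*-z_s)/K(q_s)\to0$. By Lemma 5(ii), its weak cluster points lie in $\Omega$. Hence $\liminf\|u^*-z_s\|\ge\|u^*-x^*\|$, and (9) forces $z_s\to x^*$.

Since $J_s$ is nonexpansive, (23) gives

$$\|x_s-x^*\|\le\varrho\|x_{s-1}-x^*\|+\|z_s-x^*\|+CR4^{-s}.$$

Taking upper limits and using $\varrho<1$ completes the proof. □

*Remark 9.* (i) Suppose that $J=\mathbb N$. As in [5], infinite expressions need never be evaluated. Stage $s$ may use $M_{m_s}$, for any $m_s\to\infty$, with the same coefficients $h_j$. Steps 2–4 are unchanged, with $M_{m_s}$ in (15) and the sum over $k\le m_s$ in (16). In Step 5, inequality (8) gives $z_s-T_kz_s\to0$ for every $k$, so strong convergence is preserved.

(ii) Suppose that $\operatorname{dist}(x,\Omega)\le\kappa\|x-Mx\|$ for all $x$, with $\kappa\ge2$. By (23), a single stage with $2^{\nu s}\ge2C\kappa$ halves the distance from its starting point $u_s$ to $\Omega$. For the least such $s$, this costs $O(\kappa^{1/\nu}\log\kappa)$ evaluations of $M$.

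(iii) The algorithm stores the residuals of the current stage. We have made no attempt to optimize the constants in (12).

We now show that $\nu$ cannot be improved. An *$n$-call method* chooses points $z_0,\dots,z_n\in H$ and outputs $z_n$. Each $z_j$ is an arbitrary deterministic function of $Mz_0,\dots,Mz_{j-1}$. The method may depend on $n$ and on the scheme.

**Theorem 10.** *Let $H$ be infinite dimensional. Fix a scheme with exponent $\nu$, an index $i\in J$ with $i\ge2$, and a number $\nu'>\nu$. There is $c>0$ with the following property. For every $n\ge1$ and every $n$-call method, there are projections $T_k$ $(k\in J)$ onto closed affine subspaces, with a common fixed point of norm $1$, such that*

$$\|z_n-Mz_n\|\ge c\,n^{-\nu'},\qquad\|z_n-T_iz_n\|\ge c\,n^{-\nu'/2}.\tag{25}$$

*Proof.* We may decrease $\nu'$. If $\theta>0$, we therefore assume that $\nu'=2-2\theta'/\pi$ with $0<\theta'<\theta$. If $\theta=0$, we prove (25) with $\nu'=2$ and put $\theta'=0$.

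*Step 1.* We find $m\ge i$ and $r_0,c_0>0$ with the following property. For every $\lambda$ in the sector $\Sigma$ of Lemma 7, there are orthogonal projections $P_1,\dots,P_m$ of $\mathbb C^2$ and a unit vector $p_\lambda$ such that

$$B_mp_\lambda=\lambda p_\lambda,\qquad\|p_\lambda-P_ip_\lambda\|^2\ge c_0|\lambda|.\tag{26}$$

Here $B_m$ is formed from the $P_k$.

Let $\xi^\circ$ have $i$th coordinate $1$, first coordinate $-b_i/b_1$, and all other coordinates zero. Then $b\cdot\xi^\circ=0$. If $\theta=0$, take $\xi=\xi^\circ$. Otherwise, choose $\xi$ with $b\cdot\xi=0$ and $|\arg Q(\xi)|>\theta'$. After adding a small multiple of $\xi^\circ$, rescaling, and conjugating if necessary, we may assume that $\xi_i=1$ and $\arg Q(\xi)>\theta'$.

Choose $m$ so that $\xi\in\mathbb C^m$. For $|\sigma|\le1$, put $\xi^\sigma=\operatorname{Re}\xi+\mathrm i\sigma\operatorname{Im}\xi$. Then $b\cdot\xi^\sigma=0$ and $\xi_i^\sigma=1$. For small $\tau\ge0$, let $P_k$ be the projection onto the complex line spanned by $(1,-\tau\xi_k^\sigma)$. All estimates below are uniform in $\sigma$.

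At $\tau=0$ we have $B_m=\operatorname{diag}(0,\,b_1+\dots+b_m)$. For $x=(1,0)$, downward induction in (4) gives $y_k=(1,-\tau\xi_k^\sigma)+O(\tau^2)$. Hence

$$B_m(1,0)=(0,\ \tau\,b\cdot\xi^\sigma)+O(\tau^2)=O(\tau^2).$$

The $2\times2$ matrix $B_m$ therefore has a simple eigenvalue $\lambda(\tau,\sigma)=O(\tau^2)$, continuous in $(\tau,\sigma)$. It has a corresponding unit eigenvector $p=(1,0)+O(\tau^2)$.

At $x=p$ we have $e_k=(0,\tau\xi_k^\sigma)+O(\tau^2)$. Moreover, $a_k$ is orthogonal to $y_k$ in the complex inner product. By (5),

$$\lambda(\tau,\sigma)=\sum_k\omega_k\langle a_k,p\rangle=\sum_k\omega_k\langle a_k,e_k\rangle=\tau^2Q(\xi^\sigma)+O(\tau^3).\tag{27}$$

Also $\|p-P_ip\|=\tau+O(\tau^2)$.

By (27), $\Lambda=\lambda/\tau^2$ extends continuously to $\tau=0$, with value $Q(\xi^\sigma)$. Choose $\tau_0>0$ so small that the following hold for $0\le\tau\le\tau_0$ and $|\sigma|\le1$:

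(a) $\operatorname{Re}\Lambda>0$;

(b) $\|p-P_ip\|^2\ge c_0|\lambda|$ for a fixed $c_0>0$;

(c) if $\theta>0$, then $\arg\Lambda(\tau,1)>\theta'$ and $\arg\Lambda(\tau,-1)<-\theta'$.

Put $r_0=\min_\sigma|\lambda(\tau_0,\sigma)|$. If $\theta>0$, apply the Poincaré–Miranda theorem to $(\tau^2|\Lambda|,\arg\Lambda)$ on $[0,\tau_0]\times[-1,1]$. It shows that $\lambda(\tau,\sigma)$ takes every value in $\Sigma$. If $\theta=0$, the matrices and their small eigenvalues are real, and the intermediate value theorem suffices. This proves (26).

*Step 2.* We construct an instance that is hard for polynomial methods. Let $\mathcal P_n$ be the set of real polynomials $P$ of degree at most $n$ with $P(0)=1$. Applying Lemma 7 to $\lambda P(\lambda)^2$ and to $\lambda P(\lambda)$ gives

$$\max_{\lambda\in\Sigma}|\lambda|^l|P(\lambda)|^2\ge c_1n^{-l\nu'}\qquad(P\in\mathcal P_n,\ l=1,2),$$

where $c_1>0$ does not depend on $n$.

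The integral $\int|\lambda|^l|P|^2\,d\mu$ is convex in $P$. It is affine and continuous in $\mu$ on the weak* compact convex set of probability measures on $\Sigma$. By the minimax theorem [25], for each $l$ one measure makes this integral at least $c_1n^{-l\nu'}$ for all $P\in\mathcal P_n$.

Let $\mu$ be the mean of the two measures. Only finitely many integrals of continuous functions are involved. By Carathéodory's theorem, we may assume that $\mu$ has finite support.

Form the direct sum of the examples (26) over the support of $\mu$, and regard it as a real Euclidean space $E$. Denote its projections again by $P_k$, and denote its mapping $B_m$ by $B_E$. The vector $p=\big(\sqrt{\mu(\{\lambda\})}\,p_\lambda\big)_\lambda$ has norm $1$. For all $P\in\mathcal P_n$,

$$\|B_EP(B_E)p\|^2\ge\frac{c_1}2n^{-2\nu'},\qquad\|(I-P_i)P(B_E)p\|^2\ge\frac{c_0c_1}2n^{-\nu'}.\tag{28}$$

*Step 3.* We embed this instance so as to defeat the given method. For a linear isometry $U:E\to H$, put

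$$T_kx=x-U(I-P_k)(U^*x-p)\quad(k\le m),\qquad T_k=I\quad(k>m).$$

These are projections onto closed affine subspaces containing $Up$. Their merged mapping satisfies

$$x-Mx=UB_E(U^*x-p).\tag{29}$$

Let $\mathcal K_0=\{0\}$ and $\mathcal K_j=\operatorname{span}_{\mathbb R}\{B_Ep,\dots,B_E^jp\}$. We define $U$ successively on $\mathcal K_1,\dots,\mathcal K_n$ and then on $E$.

Suppose that $U$ is defined on $\mathcal K_j$ and that the method has produced $z_0,\dots,z_j$. Extend $U$ to the next space. In doing so, map the orthogonal complement of $\mathcal K_j$ in that space isometrically into the orthogonal complement of $U\mathcal K_j$ and $z_0,\dots,z_j$. This is possible because $H$ is infinite dimensional.

All later extensions obey the same rule. Hence $U^*z_j$ lies in $\mathcal K_j$ and is already determined. If $j<n$, then $B_E(U^*z_j-p)\in\mathcal K_{j+1}$, so (29) determines the answer $Mz_j$, and the method produces $z_{j+1}$.

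At the end, all the answers are those of a single instance, and $U^*z_n\in\mathcal K_n$. Thus $U^*z_n-p=-P(B_E)p$ for some $P\in\mathcal P_n$. Now (28) gives (25). □

Let $E_n$ be the infimum, over all $n$-call methods, of the supremum of $\|z_n-Mz_n\|$. The supremum is taken over all proximal families with a common fixed point in the closed unit ball. Define $E_{n,i}$ in the same way from $\|z_n-T_iz_n\|$.

**Corollary 11.** *Let $H$ be infinite dimensional. For every scheme and every $i\in J$ with $i\ge2$,*

$$E_n=n^{-\nu+o(1)},\qquad E_{n,i}=n^{-\nu/2+o(1)}\qquad(n\to\infty).\tag{30}$$

*The same holds if the families are restricted to metric projections.*

*Proof.* Apply Theorem 8 with $A=I$, $\alpha=1$, and $x_0=0$, so that $R\le1$. Theorem 10 gives the lower bounds. □

The individual residuals $\|z_n-T_iz_n\|$ do not involve the merged mapping. They allow different schemes to be compared on the same scale.

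## 4. Numerical Result

We compute the exponent for the standard schemes. All values below come from closed formulas; no simulation is used.

*Example 12 (averages).* For $L_m$, and for $L=\sum\omega_kT_k$, we have $\Gamma=0$. Hence $Q$ is real and $\nu=2$, as expected from [9, 23].

The scheme of [5] uses a convex combination of $I$ and $L_mT_r$, where $T_r$ is an equilibrium resolvent. Assume that all the mappings are proximal and give $T_r$ the index $m+1$. Then $b_{m+1}=0$ and $t_{k,m+1}=1$ for $k\le m$, so

$$Q(\xi)=\|\xi\|_\omega^2-\xi_{m+1}\,\overline{b\cdot\xi}.$$

This is real when $b\cdot\xi=0$. Again $\nu=2$.

*Example 13 (W-mappings and products).* Let $0<t_k\le1$ in (2), with $\sup t_k<1$ if the family is infinite. Then $b=(t_1,0,0,\dots)$, the only nonzero entries of $\Gamma$ are $t_{k,k+1}=t_{k+1}$, and $\omega_k=t_1\cdots t_k$. Put $g_k=\sqrt{\omega_k}\,\xi_k$. The condition $b\cdot\xi=0$ means $g_1=0$, and then

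$$Q(\xi)=\sum_{k\ge2}|g_k|^2-\sum_{k\ge2}\sqrt{t_{k+1}}\,g_{k+1}\overline{g_k}.$$

Replacing $g_k$ by $e^{\mathrm ik\varphi}g_k$ rotates the second sum through the angle $\varphi$. Therefore

$$\nu=2-\frac2\pi\arcsin\rho,\qquad\rho=\sup\Big\{\sum_{k\ge2}\sqrt{t_{k+1}}\,|g_kg_{k+1}|:\ \sum_{k\ge2}|g_k|^2=1\Big\}.\tag{31}$$

With three or more mappings, $\rho>0$ and so $\nu<2$, whatever the weights.

For $m$ mappings and $t_k\equiv t$, the number $\rho$ is the largest eigenvalue of the tridiagonal matrix of order $m-1$ with zero diagonal and off-diagonal entries $\sqrt t/2$. Thus $\rho=\sqrt t\cos(\pi/m)$. Two cases deserve mention:

$$\nu=1+\frac2m\quad\text{for }T_1T_2\cdots T_m,\qquad\nu=2-\frac2\pi\arcsin\sqrt t\quad\text{for the infinite W-mapping}.\tag{32}$$

For products, Theorem 8 needs no common fixed point. It therefore also accelerates the computation of the cycles studied in [10], whenever they exist.

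*Example 14 (string averages).* Let $M$ be a convex combination, with positive weights, of finitely many products of length $m$ (at least two). Then $Q$ is a positive combination of copies of the form

$$\sum_{k=1}^m|g_k|^2-\sum_{k=1}^{m-1}g_{k+1}\overline{g_k}.$$

As in Example 13, the largest argument of this form is $\arcsin\cos(\pi/(m+1))$. This value is also attained on $\{b\cdot\xi=0\}$: place suitable real multiples of an extremal vector on two of the products. Hence $\nu=1+2/(m+1)$.

TABLE 1: The optimal exponent $\nu$ for $m$ proximal mappings.

| Scheme | $m=2$ | $m=3$ | $m=4$ | $m=6$ | $m\to\infty$ |
|---|---|---|---|---|---|
| Average | 2 | 2 | 2 | 2 | 2 |
| W-mapping, $t_k=1/2$ | 2 | 1.770 | 5/3 | 1.580 | 3/2 |
| Product | 2 | 5/3 | 3/2 | 4/3 | 1 |

The examples in [5] use the weights $2^{-k}$. The W-mapping with $t_k=1/2$ has the same numbers $\omega_k=2^{-k}$. For infinite proximal families and each $i\ge2$, Corollary 11 gives the optimal worst-case residual of $T_i$ as $n^{-1+o(1)}$ for the average and $n^{-3/4+o(1)}$ for this W-mapping. In this sense, the advantage of averaging suggested in [5] is a power of $n$, and no deterministic method based only on values of the W-mapping can remove it.
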